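# Detect Dependence at the Second-Moment Bound with Categorical Responses and Matrix-Valued Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many correlations can reveal that two random objects are dependent, but the sample size this requires has been found only model by model. We determine it, up to a constant factor, for every class of alternatives that share their marginal laws and have bounded densities with respect to the product of these marginals. The constant depends only on the density bound. Boundedness is automatic for a categorical response, even under complete dependence. The answer is that the classical second-moment lower bound, optimized over priors, is always attained. The same quantity gives two-sided bounds on the improvement in prediction that a fitted model can guarantee. We then study $p\times q$ matrices whose law is invariant under row and column rotations. For $p\ge q\ge2$ and $p\ne q+1$, invariant tests need order $q$ observations whenever a categorical response is independent of the singular values (taken together with the determinant if $p=q$). This order is sharp. For Gaussian trace regression with a categorical response, we find the optimal sample size for every link and every coefficient spectrum, with a logarithmic gap in one case.

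*Key words and phrases:* complete dependence, independence test, matrix-valued object, second-moment method, trace correlation.

## 1. Introduction

How strongly two random objects are dependent, and how many observations reveal their dependence, are different questions. To see this, let $\mathbf X$ be a $p\times q$ image of independent standard normal pixels, with $p\ge q+2$ and $q\ge2$. Consider three balanced binary labels:

- (a) whether $X_{1,1}$ is positive;
- (b) whether $|X_{1,1}|$ exceeds its median;
- (c) whether the first column is longer than the second.

Each label is a function of $\mathbf X$. Our results show that the best test unaffected by rotations of the rows and columns needs order $(pq)^{1/2}$, $p$ and $q$ observations, respectively. The best test that uses only inner products of vectorized images needs order $(pq)^{1/2}$ for (a), but order $pq$ for (b).

Zhao and Zhu (preprint) introduced trace correlation to detect dependence between a matrix and a response. They also presented experiments in which it tracks prediction error without a fitted model. Their work raises three questions. How many observations does a given form of dependence require? What does the matrix structure contribute? When can dependence be detected before it can be used for prediction?

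Existing answers concern particular statistics or models. Zhu et al. (2020) and Han and Shen (2021) analyzed distance and kernel correlations in high dimension. Berrett et al. (2021) obtained optimal independence tests under smoothness constraints. Carpentier and Nickl (2015) found the detection boundary for linear low-rank trace regression.

Lower bounds in such problems usually come from the second moment of a mixture likelihood ratio (Ingster and Suslina, 2003; Addario-Berry et al., 2010). A matching test is then constructed separately for each model. This step has been necessary because a large second moment can be caused by rare events, and so does not by itself imply that any test works. Conditioning away these events is known to improve some thresholds (Perry et al., 2018).

Our main theorem is a general converse. For every class of alternatives with common marginals and bounded density ratios, the optimized second-moment bound gives the minimax sample size up to a constant factor. No smoothness, convexity, symmetry or restriction on dimension is needed. We know of no earlier converse at this level of generality. Its closest analogue is the capacity estimate for hitting probabilities of Benjamini et al. (1995).

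The proof has two steps. The first is a sharp inequality for Gaussian mixtures, which we derive from Prékopa's theorem and a fixed point argument. The second transfers this inequality to independent sampling. It borrows the idea of comparing a noisy channel with an erasure channel, as in Polyanskiy and Wu (2020).

Section 2 states the general theorem and its form for invariant tests. Section 3 treats matrix-valued objects, and Section 4 relates detection to prediction. Section 5 discusses limitations. Complete proofs follow in the Supplementary Material.

## 2. The Overlap Energy

### 2.1 The rationale

Let $\mathbf X$ and $Y$ take values in Polish spaces. Fix their marginal laws, and let $\nu$ be the product of these laws. Write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$. We impose one condition on the alternatives.

**(A)** $\mathcal F$ is a nonempty set of densities, with respect to $\nu$, of joint laws having the given marginals. Every $f\in\mathcal F$ satisfies $f\le K$.

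If $Y$ has finitely many categories, then $f(\mathbf x,y)=\mathrm{pr}(Y=y\mid\mathbf X=\mathbf x)/\mathrm{pr}(Y=y)$. Condition (A) therefore holds with $K=1/\min_y\mathrm{pr}(Y=y)$, whatever the form of dependence. This includes a continuous response cut into fixed slices.

For $n$ independent observations, define the minimax error and the required sample size by
$$
\mathcal R_n=\inf_\psi\Big\{E_\nu\psi+\sup_{f\in\mathcal F}E_f(1-\psi)\Big\},\qquad n^*=\inf\{n\ge1:\mathcal R_n\le1/4\},
$$
where $\psi$ ranges over randomized tests.

Let a prior $\mu$ put masses $\mu_i$ on finitely many $f_i\in\mathcal F$, and write $h_i=f_i-1$. The mixture likelihood ratio $Z_n=\sum_i\mu_i\prod_{l\le n}f_i(\mathbf X_l,Y_l)$ satisfies
$$
E_\nu Z_n^2=\sum_{i,j}\mu_i\mu_j\big(1+\langle h_i,h_j\rangle_\nu\big)^n\le\sum_{i,j}\mu_i\mu_j\exp\big(n\langle h_i,h_j\rangle_\nu\big).\tag{2.1}
$$
No test is powerful when the right side is close to one. We therefore define the *overlap energy*
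$$
\Lambda(t)=\inf_\mu\ \log\sum_{i,j}\mu_i\mu_j\exp\big(t\langle h_i,h_j\rangle_\nu\big),\qquad t\ge0,
$$
where the infimum is over finitely supported priors. It depends on the alternatives only through their pairwise inner products.

### 2.2 The optimal error

Put $\kappa=(1+K^{1/2})^{-2}$ and $t^*=\inf\{t:\Lambda(t)\ge\log2\}$.

**Theorem 1.** *Under Condition (A), for every $n\ge1$,*
$$
\tfrac12\exp\{-\Lambda(n)\}\ \le\ \mathcal R_n\ \le\ 2\exp\{-\Lambda(\kappa n)/2\}.
$$
*Consequently, $t^*\le n^*\le\lceil7t^*/\kappa\rceil$.*

The lower bound is classical. The upper bound rests on the following inequality.

**Proposition 1.** *Let $\gamma$ be the standard normal density on a Euclidean space, and let $\theta_1,\ldots,\theta_J$ be points of that space. For every probability vector $\mu$,*
$$
\int\Big\{\gamma(w)\sum_i\mu_i\gamma(w-2\theta_i)\Big\}^{1/2}dw\le\Big\{\min_\omega\sum_{i,j}\omega_i\omega_je^{\langle\theta_i,\theta_j\rangle}\Big\}^{-1/2},
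$$
*where $\omega$ ranges over probability vectors. Equality holds when $J=1$.*

Thus, if every prior gives a large second moment, doubling the signals makes every mixture easy to distinguish from noise.

The factor of order $K$ between $t^*$ and $n^*$ cannot be removed. Take a binary $Y$ with $\mathrm{pr}(Y=1)=1/K\le1/2$. Let $\mathrm{pr}(Y=1\mid\mathbf X)$ equal one on a set of small probability $\varepsilon$ and be constant elsewhere. For this single alternative, $\Lambda(t)\ge t\varepsilon(K-1)$ and $\mathcal R_n\ge1-2n\varepsilon$. Hence $n^*/t^*\ge(K-1)/2$.

Requiring validity under *all* product laws changes $n^*$ by only a universal factor. Apply a test with total error below $1/3$ to several blocks of genuine pairs. Apply it also to equally many blocks in which $\mathbf X$ and $Y$ come from disjoint observations. The two rejection frequencies have equal means under any product law, and their means differ by at least $2/3$ on $\mathcal F$. Hoeffding's inequality separates these cases with a fixed number of blocks.

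### 2.3 The invariant tests

Suppose a compact matrix group $G$ acts continuously on the two sample spaces and preserves both marginal laws. Its action on $Y$ may be trivial. Fix one alternative $f\le K$, and take its orbit $\mathcal F=\{f\circ g:g\in G\}$.

An invariant test has constant power on this orbit. Conversely, averaging a test over $G$ makes it invariant without increasing its worst error. Hence $n^*$ is also the sample size needed by the best invariant test against $f$ itself.

Write $h=f-1$, and define
$$
\varphi(g)=\langle h\circ g,h\rangle_\nu,\qquad \rho=\sup_{k=1,2,\ldots}\frac{\|\varphi\|_k}{k},
$$
where $\|\cdot\|_k$ denotes the $L^k$ norm under Haar probability measure.

**Theorem 2.** *For such an orbit, $\Lambda(t)=\log E\exp(t\varphi)$, and*
$$
\frac1{2e\rho}\le n^*\le\Big\lceil\frac{16}{\kappa\rho}\Big\rceil .
$$
*Moreover, $\mathcal R_n\to1$ along any sequence of problems with $n\rho\to0$.*

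We call $\rho$ the *orbit correlation*. It vanishes exactly under independence. For the trivial group it is Pearson's mean square contingency. In general, $E\varphi^k$ is the squared norm of the $G$-average of $h^{\otimes k}$, and so measures the invariant signal carried jointly by $k$ observations.

## 3. Matrix-Valued Random Objects

From now on $\mathbf X\in\mathbb R^{p\times q}$ with $p\ge q$, and the group acts only on $\mathbf X$. For matrices, let $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^{\rm T}\mathbf B)$ and $\|\mathbf A\|^2=\langle\mathbf A,\mathbf A\rangle$.

### 3.1 Arbitrary dependence

Let $SO(p)\times SO(q)$ act by $\mathbf X\mapsto\mathbf U\mathbf X\mathbf V^{\rm T}$. The maximal invariant $\mathbf S$ of one matrix consists of its singular values, together with its determinant if $p=q$. Let $\chi_S^2=\|E_\nu(h\mid\mathbf S,Y)\|_\nu^2$ be the mean square contingency between $\mathbf S$ and $Y$.

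**Theorem 3.** *Suppose $q\ge2$, $p\ne q+1$, the law of $\mathbf X$ is invariant under this action, and $f\le K$. For a universal constant $C$,*
$$
\chi_S^2\le\rho\le\chi_S^2+CK/q .
$$
*In particular, if $Y$ is independent of $\mathbf S$, then $n^*\ge q/(2eCK)$, and $\mathcal R_n\to1$ when $nK/q\to0$.*

The theorem needs no model for the response and no moments of $\mathbf X$.

**Example 1.** Take label (c) of Section 1, coded as $\pm1$. A quarter turn of the first two columns preserves $\mathbf S$ and reverses $Y$. Hence $\chi_S^2=0$ and $\rho\le2C/q$. Section S4 shows that $\rho$ is also at least of order $1/q$. Thus $n^*\asymp q$, and Theorem 3 is sharp.

The restriction $p\ne q+1$ is needed. For a standard normal matrix with $p=q+1$, let $Y$ be the sign of the first coordinate of the cross product of the columns. Then $\chi_S^2=0$, but order $p^{1/2}$ observations suffice; see Section S4.

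### 3.2 Trace regression

Let $\mathbf X$ have independent standard normal entries. Suppose $Y$ depends on $\mathbf X$ only through $\langle\mathbf B,\mathbf X\rangle$, where $\|\mathbf B\|=1$. The conditional law of $Y$ given this index is called the link. We assume that $f\le K$ and that $Y$ is not independent of $\mathbf X$.

With $\mathrm{He}_j$ the orthonormal Hermite polynomials, put
$$
\alpha_j=E\big([E\{\mathrm{He}_j(\langle\mathbf B,\mathbf X\rangle)\mid Y\}]^2\big),\qquad \ell=\min\{j\ge1:\alpha_j>0\}.
$$
The integer $\ell$ is the generative exponent of Damian et al. (2024). It equals one exactly when $E(\mathbf X\mid Y)$ is not identically zero.

Let $w_1\ge\cdots\ge w_q$ be the squared singular values of $\mathbf B$, and define
$$
a_s=w_1+\cdots+w_s,\qquad N_\ell(\mathbf B)=p\min_{1\le s\le q}\frac{s}{a_s^{\ell}} .
$$
Let $\mathcal F$ consist of all models with this link and these singular values. It is an orbit of $O(p)\times O(q)$.

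**Theorem 4.** *In this setting, the following bounds hold with constants depending only on the link.*

1. *If $\ell=1$, then $n^*\asymp(pq)^{1/2}$.*
2. *If $\ell\ge3$, then $n^*\asymp N_\ell(\mathbf B)$.*
3. *If $\ell=2$, then $N_2(\mathbf B)/L\lesssim n^*\lesssim N_2(\mathbf B)$, where $L=\log\{e\min(p/q,q)\}$. In particular, $n^*\asymp N_2(\mathbf B)$ when $p/q$ is bounded.*

Applying Theorem 4 to the $pq\times1$ matrix $\mathrm{vec}(\mathbf X)$ gives the answer for tests that use only the responses and the inner products $\langle\mathbf X_i,\mathbf X_j\rangle$. The best such test needs order $(pq)^{1/2}$ observations if $\ell=1$, and order $pq$ otherwise.

The trace correlation test is of this kind. For categorical $Y$, Zhao and Zhu use
$$
d(\mathbf X_i,\mathbf X_j)=\arccos\frac{1+\langle\mathbf X_i,\mathbf X_j\rangle}{(1+\|\mathbf X_i\|^2)^{1/2}(1+\|\mathbf X_j\|^2)^{1/2}},\qquad \widehat{\rm T}=1-\widehat T_2/\widehat T_1 .
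$$
Here $\widehat T_1$ averages $d$ over all pairs, and $\widehat T_2$ weights the within-class averages by the class frequencies. The next expansion parallels those known for distance covariance (Zhu et al., 2020).

**Proposition 2.** *Let $\mathbf X$ be standard normal, and let $Y$ have finitely many categories with fixed positive probabilities. Uniformly over their joint laws, as $n,pq\to\infty$,*
$$
(\pi/2)\,pq\,\widehat{\rm T}=E\|E(\mathbf X\mid Y)\|^2+O_P\{(pq)^{1/2}/n+n^{-1/2}+(pq)^{-1/2}\}.
$$

In trace regression the leading term is $\alpha_1$. Thresholding trace correlation therefore attains the optimal order when $\ell=1$, whatever the rank of $\mathbf B$. When $\ell\ge2$, every test based only on inner products can lose a polynomial factor, even for a full-rank coefficient matrix.

**Example 2.** Let $p=q$, $\ell\ge2$, and $w_i\propto i^{-\beta}$ for a fixed $0\le\beta<1$. Then $a_s\asymp(s/p)^{1-\beta}$, so
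$$
n^*\asymp p^{1+\min\{1,\ \ell(1-\beta)\}} .
$$
The matrix structure improves on the vectorized order $p^2$ exactly when $\beta>1-1/\ell$.

## 4. Detecting Dependence before Fitting a Model

Return to an arbitrary class satisfying Condition (A). Define the guaranteed prediction gain
$$
\Gamma_n=\sup_{\widehat f}\ \inf_{f\in\mathcal F}\big\{\|f-1\|_\nu^2-E_f\|\widehat f-f\|_\nu^2\big\},
$$
where $\widehat f$ is fitted from $n$ observations.

For categorical $Y$ with class probabilities $\tau_y$, the associated forecast is $\widehat\eta_y(\mathbf x)=\tau_y\widehat f(\mathbf x,y)$. Consider the weighted Brier loss $\sum_y\{I(Y=y)-\widehat\eta_y(\mathbf X)\}^2/\tau_y$ on a new observation. The expression in braces is the expected reduction in this loss, relative to the constant forecast $\tau_y$.

**Theorem 5.** *Under Condition (A), for every $n\ge1$,*
$$
\frac{\Lambda(\kappa n)-\log4}{n}\le\Gamma_n\le\frac{\Lambda(2n)}{\kappa n}.
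$$

One function thus governs both tasks. Up to constants, detection starts when $\Lambda(n)$ reaches order one, whereas a nonvanishing prediction gain requires $\Lambda(n)$ of order $n$.

**Example 3.** In Section 3.2, let $\mathbf B$ have $r$ equal nonzero singular values. Section S5 shows that
$$
\Gamma_n\lesssim(pr)^{-1/2}+n/(pr),
$$
and that $\Gamma_n$ is bounded away from zero once $n\ge Cpr$, with constants depending on the link. Prediction therefore starts at order $pr$.

If $\ell=1$, detection starts at order $(pq)^{1/2}$, which is of smaller order exactly when $r(p/q)^{1/2}\to\infty$. If $\ell\ge2$, then $n^*\asymp pr$, with no logarithmic gap. No test can then detect the dependence, uniformly over this class, with fewer observations in order than prediction requires.

## 5. Discussion

Under Condition (A), finding the minimax sample size for detecting dependence reduces to bounding an exponential moment of pairwise overlaps. Conditioning arguments can improve the optimized second-moment bound by at most a factor of order $K$.

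The theory has three limitations. First, the optimal test depends on the class of alternatives and need not be computationally efficient. Second, the alternatives must share their marginals and have bounded density ratios. Complete dependence with a continuous response is therefore covered only after slicing. Third, Theorem 5 concerns the gain attainable from $n$ observations, not estimation of the Bayes error. We have also left the factor $L$ in Theorem 4 unresolved for elongated matrices.

## Supplementary Material

### S1. Proof of Proposition 1

Let $W$ be standard normal. Put
$$
L_i(w)=\exp(\langle\theta_i,w\rangle-\|\theta_i\|^2/2),\qquad Z_\omega=\sum_i\omega_iL_i,\qquad b_\omega(a)=E\{1/Z_\omega(W+a)\}.
$$
Since $1/Z_\omega\le\sum_i1/L_i$, the quantity $b_\omega(a)$ is finite and continuous in $\omega$.

The function $Z_\omega$ is log-convex, so $1/Z_\omega$ is log-concave. Convolution preserves log-concavity (Prékopa, 1973). Hence $b_\omega$ is log-concave, and
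$$
b_\omega(\theta_i+\theta_j)\ge\{b_\omega(2\theta_i)\,b_\omega(2\theta_j)\}^{1/2}.\tag{S.1}
$$

Associate with $\omega$ the set of probability vectors supported on the maximizers of $i\mapsto b_\omega(2\theta_i)$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\omega$. Writing $b=\max_ib_\omega(2\theta_i)$, we thus have $b_\omega(2\theta_i)=b$ whenever $\omega_i>0$.

A Gaussian change of measure and (S.1) give
$$
1=E\frac{Z_\omega(W)^2}{Z_\omega(W)}
=\sum_{i,j}\omega_i\omega_je^{\langle\theta_i,\theta_j\rangle}b_\omega(\theta_i+\theta_j)
\ge b\sum_{i,j}\omega_i\omega_je^{\langle\theta_i,\theta_j\rangle}.
$$
By the Cauchy–Schwarz inequality, the square of the integral in the proposition is at most
$$
\int Z_\omega(w)\gamma(w)\,dw\ \int\frac{\sum_i\mu_i\gamma(w-2\theta_i)}{Z_\omega(w)}\,dw=\sum_i\mu_ib_\omega(2\theta_i)\le b .
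$$
These two displays prove the inequality. For $J=1$, both sides equal $\exp(-\|\theta_1\|^2/2)$. ∎

### S2. Proof of Theorem 1

We use the following case of the minimax theorem of Fan (1953). Suppose a payoff is concave and upper semicontinuous on a compact convex set, and affine in a second argument that ranges over a convex set. Then the supremum in the first argument and the infimum in the second can be exchanged.

Tests form a weakly compact convex subset of $L^2(\nu^n)$. It follows that
$$
\mathcal R_n=\sup_\mu E_\nu\min(1,Z_n),\tag{S.2}
$$
with the supremum over finitely supported priors.

*Lower bound.* The Cauchy–Schwarz and Hölder inequalities give
$$
E_\nu\min(1,Z_n)\ge\tfrac12\big(E_\nu Z_n^{1/2}\big)^2\ge\big(2E_\nu Z_n^2\big)^{-1}.
$$
Now apply (2.1) and (S.2).

*Upper bound.* Since $\min(1,z)\le z^{1/2}$, it suffices to prove, for every finitely supported $\mu$, that
$$
E_\nu Z_n^{1/2}\le2\exp\{-\Lambda(\kappa n)/2\}.\tag{S.3}
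$$
Let $\xi_1,\xi_2,\ldots$ be independent draws from $\nu$. Let $W_t$ be an independent standard Brownian motion in the finite-dimensional span of the $h_i$. Define
$$
Z_{m,t}=\sum_i\mu_i\prod_{l\le m}f_i(\xi_l)\exp\big(\langle h_i,W_t\rangle_\nu-t\|h_i\|_\nu^2/2\big).
$$
Let $\bar h_{m,t}$ be the average of the $h_i$ with weights proportional to these summands, and set it to zero if $Z_{m,t}=0$. Then $1+\bar h_{m,t}$ is a density bounded by $K$. Put
$$
A_m(t)=EZ_{m,t}^{1/2},\qquad Q_m(t)=E\big(Z_{m,t}^{1/2}\|\bar h_{m,t}\|_\nu^2\big).
$$
These functions are continuous, with $0\le A_m\le1$ and $0\le Q_m\le K$.

Given the $\xi_l$, the process $Z_{m,t}$ is either identically zero or a positive martingale. In the latter case its quadratic variation has derivative $Z_{m,t}^2\|\bar h_{m,t}\|_\nu^2$. Itô's formula gives
$$
A_m'(t)=-Q_m(t)/8.\tag{S.4}
$$

Adding one observation multiplies $Z_{m,t}$ by $1+\bar h_{m,t}(\xi_{m+1})$. For any density $1+\bar h\le K$,
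$$
1-\int(1+\bar h)^{1/2}d\nu=\frac12\int\frac{\bar h^2}{\{1+(1+\bar h)^{1/2}\}^2}\,d\nu\ge\frac\kappa2\|\bar h\|_\nu^2 .\tag{S.5}
$$
Combining this with (S.4) gives
$$
A_{m+1}(t)-A_m(t)\le-\kappa Q_m(t)/2=4\kappa A_m'(t).\tag{S.6}
$$

Let $A(s,t)=\sum_{m\ge0}e^{-s}s^mA_m(t)/m!$. The uniform bounds above justify termwise differentiation, so (S.6) becomes $\partial_sA\le4\kappa\,\partial_tA$. Hence $s\mapsto A\{s,4\kappa(n-s)\}$ is nonincreasing on $[0,n]$, and
$$
A(n,0)\le A(0,4\kappa n).
$$
The right side is the integral in Proposition 1 with $\theta_i=(\kappa n)^{1/2}h_i$. It is therefore at most $\exp\{-\Lambda(\kappa n)/2\}$.

By (S.6), $A_m(0)$ is nonincreasing in $m$. A Poisson variable with integer mean $n$ is at most $n$ with probability at least $1/2$. Thus $A(n,0)\ge A_n(0)/2$, which proves (S.3).

*Sample size.* If $\mathcal R_n\le1/4$, the lower bound forces $\Lambda(n)\ge\log2$, so $n\ge t^*$.

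For the converse, suppose $t^*<\infty$. Jensen's inequality shows that $\Lambda\ge0$ and that $\Lambda(t)/t$ is nondecreasing. Also $t^*>0$, because $\Lambda(t)\le Kt$. If $\kappa n\ge7t^*$, then $\Lambda(\kappa n)\ge6\Lambda(\kappa n/6)\ge\log64$. The upper bound now gives $\mathcal R_n\le1/4$. ∎

### S3. Proof of Theorem 2

The kernel $\exp(t\langle h\circ g,h\circ g'\rangle_\nu)$ on $G\times G$ is continuous and positive semidefinite. Its Haar integral in either variable is the constant $M(t)=E\exp(t\varphi)$.

The quadratic form of this kernel at a prior $\mu$ therefore equals $M(t)$ plus its quadratic form at the difference between $\mu$ and Haar measure. So it is at least $M(t)$. Finitely supported priors approximate Haar measure weakly, and hence $\Lambda(t)=\log M(t)$.

Since $E\varphi^k\le(k\rho)^k$ and $k!\ge(k/e)^k$,
$$
M(n)\le(1-en\rho)^{-1}\quad\text{when }en\rho<1 .
$$
If $en\rho<1/2$, Theorem 1 gives $\mathcal R_n>1/4$. This proves the lower bound on $n^*$. The last assertion of the theorem follows from $\mathcal R_n\ge1-\{M(n)-1\}^{1/2}/2$, a consequence of (2.1) and (S.2).

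For the upper bound, suppose $\rho>0$. Every moment $E\varphi^k$ is nonnegative, being the squared norm of the $G$-average of $h^{\otimes k}$. The supremum defining $\rho$ is attained because $\varphi$ is bounded. Passing to the next even integer if necessary, we find an even $k$ with $\|\varphi\|_k\ge k\rho/2$. For $t\rho\ge16$,
$$
M(t)\ge t^kE\varphi^k/k!\ge(t\rho/2)^k\ge64 .
$$
Theorem 1 with $t=\kappa n$ completes the proof. ∎

### S4. Proof of Theorem 3 and Example 1

In this section and the next, $C$ may change from line to line.

If $F$ is $L_0$-Lipschitz in Frobenius norm on $O(m)$ or $SO(m)$, concentration of Haar measure gives $\|F\|_k\le C\{\|F\|_2+L_0(k/m)^{1/2}\}$. This follows from Meckes (2019, Theorem 5.17), applied on each connected component.

Let $\mathbf U$ and $\mathbf V$ be independent Haar matrices of orders $p$ and $q$. Second moments on $SO(m)$ are at most twice those on $O(m)$. For either group, and for matrices of compatible sizes, we obtain
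$$
\|\langle\mathbf U,\mathbf A\rangle\|_k\le C(k/p)^{1/2}\|\mathbf A\|,\tag{S.7}
$$
$$
\big\|\,\|\mathbf A\mathbf V\mathbf B^{\rm T}\|\,\big\|_k\le C\big\{q^{-1/2}\|\mathbf A\|\|\mathbf B\|+(k/q)^{1/2}\|\mathbf A\|_{\rm op}\|\mathbf B\|_{\rm op}\big\}.\tag{S.8}
$$
Since $\langle\mathbf A,\mathbf U\mathbf B\mathbf V^{\rm T}\rangle=\langle\mathbf U,\mathbf A\mathbf V\mathbf B^{\rm T}\rangle$, conditioning on $\mathbf V$ gives
$$
\|\langle\mathbf A,\mathbf U\mathbf B\mathbf V^{\rm T}\rangle\|_k\le Ck(pq)^{-1/2}\|\mathbf A\|\|\mathbf B\|.\tag{S.9}
$$

Define the degree of an irreducible representation of $SO(m)$ as the sum of the absolute values of the coordinates of its highest weight. Degrees zero and one give the trivial and the standard representation. The next lemma treats low degrees through moments and high degrees through dimension. Ellis et al. (2024) used a similar division.

**Lemma 1.** *Let $m\ge16$, and let $D$ be a complex irreducible unitary representation of $SO(m)$ of degree $N\ge2$. For unit vectors $v,v'$, the function $\psi(\mathbf U)=\langle D(\mathbf U)v,v'\rangle$ satisfies $\|\psi\|_k\le Ck/m$ for all $k\ge1$, with $C$ universal.*

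*Proof.* It suffices to treat even $k$.

*Case 1: $kN\le m/2$.* Put $J=kN/2$. We use two facts from Weyl (1939). The representation $D$ can be realized on traceless tensors of order $N$. The invariant tensors of order $2J<m$ are spanned by the $(2J-1)!!$ pairing tensors, which are products of Kronecker deltas.

The Gram matrix of the pairing tensors has eigenvalues $\prod_{(a,b)\in\lambda}(m+2b-a-1)$, where $\lambda$ ranges over Young diagrams with $J$ boxes (Collins and Matsumoto, 2009). Each eigenvalue is at least $(m-J)^J$. The orthogonal projection $\Pi$ onto invariant tensors therefore satisfies
$$
\|\Pi z\|^2\le(m-J)^{-J}\sum_{\text{pairings }e}|\langle z,e\rangle|^2 .
$$

Take $z=v^{\otimes k/2}\otimes\bar v^{\otimes k/2}$. A pairing that joins two indices of the same factor gives zero, by tracelessness. Every other pairing gives modulus at most one. Indeed, contracting two tensors along all their shared indices yields a tensor whose norm is at most the product of their norms.

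Define $z'$ from $v'$ in the same way. Since $(2J-1)!!\le J^J$,
$$
E|\psi|^k=\langle\Pi z,\Pi z'\rangle\le\{J/(m-J)\}^J\le(kN/m)^{kN/2}.\tag{S.10}
$$
Thus $\|\psi\|_k\le N2^{1-N/2}k/m\le3k/m$.

*Case 2: $kN>m/2$ and $N\le m/8$.* Choose an even $k'<k$ with $m/4\le k'N\le m/2$. Since $|\psi|\le1$, (S.10) gives $E|\psi|^k\le E|\psi|^{k'}\le2^{-m/8}$.

*Case 3: $N>m/8$.* Choose $j\in\{\lfloor m/8\rfloor-1,\lfloor m/8\rfloor\}$ with the same parity as $N$. The dominant weight consisting of $j$ ones followed by zeros lies below the highest weight in the root order, so it occurs in $D$. Its $2^j$ sign changes occur as well. Hence $\dim D\ge2^{m/8-2}$. Schur orthogonality gives $E|\psi|^k\le E|\psi|^2\le4\cdot2^{-m/8}$.

In the last two cases, $\|\psi\|_k\le2\cdot2^{-m/(8k)}\le Ck/m$. ∎

*Proof of Theorem 3.* We have $E\varphi=\chi_S^2$, which gives the lower bound. Since $\rho\le\|h\|_\nu^2\le K$, we may assume $q\ge16$ for the upper bound.

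Decompose the complexification of $L^2(\nu)$ into orthogonal irreducible subspaces. Each has the form $D_1\otimes D_2$, with a pair of degrees $(N_1,N_2)$. The function $\varphi$ is the sum of the matrix coefficients of the components of $h$. The components of degree $(0,0)$ contribute the constant $\chi_S^2$.

Degrees $(1,0)$ and $(0,1)$ do not occur. A representation can occur among functions on an orbit only if the stabilizer fixes a nonzero vector in it. Every orbit contains a rectangular diagonal matrix. Its stabilizer contains all pairs $(\mathrm{diag}(\mathbf E,\mathbf O),\mathbf E)$, where $\mathbf E$ is a diagonal sign matrix of determinant one and $\mathbf O\in SO(p-q)$. Because $q\ge2$ and $p-q\ne1$, these pairs fix no nonzero vector of $\mathbb C^p$ or $\mathbb C^q$.

Let $v$ be one of the remaining components of $h$.

- If its degree is $(1,1)$, apply (S.9) to real and imaginary parts. Its coefficient has $L^k$ norm at most $Ck(pq)^{-1/2}\|v\|_\nu^2$.
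- If $N_1\ge2$, fix $\mathbf V$ and expand in an orthonormal basis of the second factor. The coefficient becomes $\sum_j\langle D_1(\mathbf U)v_j,v_j'\rangle$, with $\sum_j\|v_j\|\|v_j'\|\le\|v\|_\nu^2$. Lemma 1 bounds its $L^k$ norm by $Ck\|v\|_\nu^2/p$.
- If $N_2\ge2$, the same argument gives $Ck\|v\|_\nu^2/q$.

Summing over components gives $\|\varphi-\chi_S^2\|_k\le CKk/q$. This proves the upper bound, and the remaining assertions follow from Theorem 2. ∎

*Details for Example 1.* Let $h_1$ be the projection of $h$ onto a real invariant subspace of dimension $d_1$. Then $\varphi=\varphi_1+\varphi_2$, where the terms come from $h_1$ and $h-h_1$. Both are positive definite functions, so $E\varphi_1\varphi_2\ge0$.

The second-moment operator of $h_1\circ g$ has trace $\|h_1\|_\nu^2$, rank at most $d_1$, and squared Hilbert–Schmidt norm $E\varphi_1^2$. Hence
$$
\rho\ge\|\varphi_1\|_2/2\ge\|h_1\|_\nu^2/(2d_1^{1/2}).
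$$

For label (c), $h=y\,\mathrm{sign}(\zeta)$, where $\zeta$ is the difference of the two squared column lengths. Use the functions $y\langle\mathbf A,\mathbf X^{\rm T}\mathbf X\rangle$ with $\mathbf A$ symmetric and traceless. Then $d_1\le q^2$ and $\|h_1\|_\nu^2\ge(E|\zeta|)^2/E\zeta^2$. The last ratio is bounded below because $E\zeta^4\le C(E\zeta^2)^2$.

For $p=q+1$, the normalized cross product is uniform on the unit sphere and independent of $\mathbf S$. Use $y$ times its linear functions. Then $d_1=p$, and $\|h_1\|_\nu^2$ is again bounded below.

### S5. Proof of Theorem 4 and Example 3

Let $R=\langle\mathbf B,\mathbf U\mathbf B\mathbf V^{\rm T}\rangle$, with $\mathbf U$ and $\mathbf V$ Haar distributed on $O(p)$ and $O(q)$. The Hermite expansion shows that $\varphi$ has the law of $\sum_{j\ge\ell}\alpha_jR^j$, where $\sum_j\alpha_j\le K$. Thus $|\varphi|\le K|R|^\ell$.

All moments of $R$ are nonnegative, so $E\varphi^k\ge\alpha_\ell^kER^{\ell k}$. Using even $k$ for the lower bound, we obtain
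$$
\rho\asymp\sup_{k\ge1}\|R\|_k^\ell/k.\tag{S.11}
$$
By Theorem 2 it remains to evaluate this supremum. If $\ell=1$, the identity $ER^2=1/(pq)$ and (S.9) give part 1.

Suppose $\ell\ge2$, and put $\theta=\max_sa_s/s^{1/\ell}$. Then $N_\ell(\mathbf B)=p/\theta^\ell$ and
$$
w_i\le a_i/i\le\theta\, i^{1/\ell-1}.\tag{S.12}
$$
For a given $s$, let $\mathbf B_1$ contain the first $s$ terms of the singular value decomposition of $\mathbf B$. Put $\mathbf B_2=\mathbf B-\mathbf B_1$ and $R_1=\langle\mathbf B_1,\mathbf U\mathbf B_1\mathbf V^{\rm T}\rangle$.

*Lower bound on $\rho$.* There is an orthogonal $\mathbf Q$ with $\mathbf B_1=(\mathbf B+\mathbf Q\mathbf B)/2$. Hence $R_1$ is an average of four variables distributed as $R$, and $\|R_1\|_k\le\|R\|_k$.

The unit-norm matrices of rank at most $s$ have a $1/2$-net of size at most $18^{(p+q+1)s}\le e^{9ps}$ (Candès and Plan, 2011, Lemma 3.1). Two independent rotations of $\mathbf B_1/\|\mathbf B_1\|$ are assigned to the same net point with probability at least $e^{-9ps}$. Their inner product is then at least $1/2$. Therefore
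$$
\mathrm{pr}(R_1\ge a_s/2)\ge e^{-9ps}.\tag{S.13}
$$
It follows that $\|R\|_{ps}\ge e^{-9}a_s/2$ for every $s$, and (S.11) gives $\rho\gtrsim\theta^\ell/p$.

*Upper bound on $\rho$.* Put $L_\ell=1$ for $\ell\ge3$ and $L_2=L$. By (S.11), it suffices to show that
$$
\|R\|_k\le CL_\ell^{1/2}\theta(k/p)^{1/\ell}.\tag{S.14}
$$
Take $s=\lfloor k/p\rfloor$. If $s\ge q$, then $|R|\le1\le\theta q^{1/\ell}$ proves (S.14). Otherwise write
$$
R=R_1+\big\langle\mathbf U,\ \mathbf B_1\mathbf V\mathbf B_2^{\rm T}+\mathbf B_2\mathbf V\mathbf B_1^{\rm T}\big\rangle+\big\langle\mathbf U,\ \mathbf B_2\mathbf V\mathbf B_2^{\rm T}\big\rangle .
$$
The first two terms vanish when $s=0$. When $s\ge1$, we have $|R_1|\le a_s$, and each mixed matrix has norm at most $(a_sw_{s+1})^{1/2}\le a_ss^{-1/2}$. By (S.7), the first two terms contribute at most $Ca_s\le C\theta(k/p)^{1/\ell}$.

For the last term, by (S.7) and $s+1\ge k/p$, it suffices to prove
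$$
\big\|\,\|\mathbf B_2\mathbf V\mathbf B_2^{\rm T}\|\,\big\|_k\le CL_\ell^{1/2}\theta(s+1)^{1/\ell-1/2}.\tag{S.15}
$$
The Cauchy–Schwarz inequality gives $\|\mathbf B_2\mathbf V\mathbf B_2^{\rm T}\|^2\le\sum_{i>s}w_i^2$. For $\ell\ge3$, summing the squares in (S.12) proves (S.15).

For $\ell=2$, put $t=\min\{q,\lceil(s+1)p/q\rceil\}$. Write $\mathbf B_2=\mathbf B_3+\mathbf B_4$, where $\mathbf B_3$ contains the terms with $s<i\le t$. Then
$$
\|\mathbf B_3\mathbf V\mathbf B_3^{\rm T}\|^2\le\theta^2\sum_{s<i\le t}i^{-1}\le CL\theta^2 .
$$
If $t=q$, nothing remains. Otherwise each mixed matrix has norm at most $(a_tw_{t+1})^{1/2}\le\theta$. Moreover, (S.8) bounds the $L^k$ norm of $\|\mathbf B_4\mathbf V\mathbf B_4^{\rm T}\|$ by
$$
C\{q^{-1/2}+w_{t+1}(k/q)^{1/2}\}\le C\theta .
$$
Here we used $q^{-1/2}\le\theta$, $w_{t+1}\le\theta t^{-1/2}$ and $k/q\le t$. This proves (S.15) and the theorem. ∎

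*Details for Example 3.* Here $\|\mathbf B\mathbf V\mathbf B^{\rm T}\|^2\le1/r$, so (S.7) gives $\|R\|_k\le C\{k/(pr)\}^{1/2}$. For $\ell\ge2$, (S.11) and $|R|\le1$ yield $\rho\lesssim1/(pr)$. Since $N_\ell(\mathbf B)=pr$, we conclude that $n^*\asymp pr$.

For every $\ell$, this sub-Gaussian bound and (S.13) with $s=r$ give
$$
t\alpha_\ell2^{-\ell}-9pr\le\Lambda(t)\le\log Ee^{tK|R|}\lesssim t(pr)^{-1/2}+t^2/(pr).
$$
The claims about $\Gamma_n$ follow from Theorem 5.

### S6. Proof of Proposition 2

Put $m=pq$, and define
$$
u(\mathbf x)=\{m/(1+\|\mathbf x\|^2)\}^{1/2}\,(1,\mathrm{vec}\,\mathbf x),\qquad c_{ij}=\langle u(\mathbf X_i),u(\mathbf X_j)\rangle/m .
$$
Then $d(\mathbf X_i,\mathbf X_j)=\pi/2-c_{ij}+O(|c_{ij}|^3)$.

Under the standard normal law, $E|c_{12}|^3=O(m^{-3/2})$, and the scalar factor in $u$ is $1+O(m^{-1/2})$ in $L^4$. The law of $\mathbf X$ in each class has density at most $K$ with respect to the standard normal law. The same estimates therefore hold within classes, and every unit linear form in $(1,\mathrm{vec}\,\mathbf X)$ has a bounded fourth moment.

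Consequently, in class $y$ the mean of $u$ is within $O(m^{-1/2})$ of $(1,\mathrm{vec}\,E(\mathbf X\mid Y=y))$. Its covariance has bounded operator norm and trace at most $m$.

Each class has order $n$ members with probability tending to one. Conditionally on the class sizes, the within-class U-statistic with kernel $mc_{ij}$ then has variance $O(n^{-1}+m/n^2)$. Its mean is $1+\|E(\mathbf X\mid Y=y)\|^2+O(m^{-1/2})$. The pooled U-statistic has the same variance bound and mean $1+O(m^{-1/2})$.

The class frequencies are root-$n$ consistent. Therefore
$$
m(\widehat T_1-\widehat T_2)=E\|E(\mathbf X\mid Y)\|^2+O_P(m^{1/2}/n+n^{-1/2}+m^{-1/2}).
$$
Dividing by $\widehat T_1=\pi/2+O_P(m^{-1/2})$ completes the proof. ∎

### S7. Proof of Theorem 5

We may restrict $\widehat f$ to values in $[0,K]$. Such estimators form a weakly compact convex subset of $L^2(\nu^{n+1})$. The gain is concave and norm continuous on this set, hence weakly upper semicontinuous.

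For a finitely supported prior $\mu$, let $\bar h_j$ be the posterior mean of $f-1$ after $j$ observations. The best average gain is $\gamma_j(\mu)=E\|\bar h_j\|_\nu^2$, with expectation under the mixture. It is nondecreasing in $j$, because $\bar h_j$ is a martingale. The minimax theorem stated in Section S2 gives $\Gamma_n=\inf_\mu\gamma_n(\mu)$.

Let $I_j=E_\nu(Z_j\log Z_j)$. The chain rule for relative entropy gives
$$
I_{j+1}-I_j=E\int(1+\bar h_j)\log(1+\bar h_j)\,d\nu .
$$
The integral lies between $2\{1-\int(1+\bar h_j)^{1/2}d\nu\}$ and $\|\bar h_j\|_\nu^2$. By (S.5),
$$
\kappa\gamma_j(\mu)\le I_{j+1}-I_j\le\gamma_j(\mu).
$$

Summing over $j<n$, and using Jensen's inequality and (S.3), we obtain
$$
n\gamma_n(\mu)\ge I_n\ge-2\log E_\nu Z_n^{1/2}\ge\Lambda(\kappa n)-\log4 .
$$
Summing over $n\le j<2n$ gives
$$
\kappa n\gamma_n(\mu)\le I_{2n}\le\log E_\nu Z_{2n}^2 .
$$
Apply (2.1) and take the infimum over $\mu$ in both displays. ∎
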